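# In Which Norm Should One Clip? Sharp Stability Thresholds for Preconditioned SGD and Adam under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under symmetric gradient noise, clipped and normalized SGD converge at rate $\mathcal O(T^{-1/4})$ with a fixed threshold and no moment assumption. We determine when this survives preconditioning by a matrix $D$. It survives when the gradient is measured in the norm $\sqrt{g^\top Dg}$. In every other norm, and for every fixed threshold and momentum, the method diverges on some smooth convex problem with Gaussian noise, even though $D$ is constant. This includes ordinary step normalization. For the two usual orders of clipping and preconditioning, the critical fraction of clipped steps is exactly $4\sqrt\kappa/(1+\sqrt\kappa)^2$, where $\kappa$ is the condition number of $D$. For Adam with gradient-norm clipping in dimension $d$, the critical fraction is $\Theta\big(d^{-1/3}+((1-\beta_2)/d)^{1/4}\big)$. Above it, clipped Adam diverges on a convex problem on which Adam alone and clipping alone both converge.

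## 1 Introduction

We study the minimization of a smooth function $f:\mathbb R^d\to\mathbb R$ from stochastic gradients $\bar g_k=\nabla f(x_k)+\xi_k$. Large-scale optimizers usually multiply the gradient by a positive definite preconditioner $D_k$, and guard against heavy tails by clipping or normalizing.

Fang, Demmel and Lavaei (2026) compare these safeguards for general $D_k$. They prove that normalizing the preconditioned step gives the optimal heavy-tailed rate when the momentum parameter tends to one with the horizon. They also examine clipping before and after preconditioning. In both orders they find an obstruction, which they trace to the dependence between $D_k$ and $\bar g_k$.

All of these rules use the Euclidean length of either $\bar g_k$ or $D_k\bar g_k$. We ask whether this choice of norm matters. To isolate its effect, we take the noise to be symmetric and let $D_k$ be chosen before the current sample. This removes both the usual clipping bias and the dependence. The norm turns out to be decisive:

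- *The matched norm is safe.* Rescaling by $\|D_k^{1/2}\bar g_k\|$, halfway between the two usual choices, preserves the $T^{-1/4}$ rate.
- *Every other norm can diverge.* The minimizer becomes repelling, and smaller learning rates do not help.

Our contributions are the following.

1. We show that the matched norm is, up to scaling, the only norm that is safe for all symmetric noise (Theorems 4.1 and 5.1).
2. We find the exact critical clipping frequency for both usual orders. Under a $p$-th moment bound $\sigma^p$, the critical threshold has order $\sigma\kappa^{1/(2p)}$ (Theorem 5.2 and Corollary 5.3).
3. For Adam, whose preconditioner does depend on the current sample, we find the critical clipping frequency up to absolute constants. We also show that Adam with normalized steps can diverge (Theorems 6.1 and 6.2).

### 1.1 Related work

**Symmetric noise.** The use of symmetry in nonlinear stochastic approximation goes back to Polyak and Tsypkin (1979). Chen et al. (2020) pair the samples $\pm\xi$ to show that clipped SGD descends in the mean, and we use the same pairing. Armacki et al. (2025) obtain complexity $\mathcal O(\varepsilon^{-4})$ for clipping, normalization and other nonlinearities without moment assumptions. For constant $D$, Theorem 4.1 is essentially this theory after a change of variables. Our main contributions are its converse and the sharp thresholds.

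**Non-convergence.** The clipping lower bounds of Koloskova et al. (2023) and the stochastic counterexample to Adam of Reddi et al. (2018) use skewed noise. On a class of quadratics, Dereich et al. (2025) prove that Adam reaches the minimizer exactly when the data are symmetric. Chezhegov et al. (2025) prove convergence of clipped Adam-type methods with parameters tuned to the horizon. We show that symmetry no longer suffices once a fixed clipping threshold is added to Adam.

**The choice of norm.** The step $Dg/\sqrt{g^\top Dg}$ is classical normalized steepest descent, and Ba et al. (2017) use the corresponding norm constraint with K-FAC. Ganesh et al. (2025) study clipping in the norm $\|Dg\|$ for private training. The algebra behind our examples is also classical: the symmetrized product of two positive definite matrices can be indefinite (Strang, 1962).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_D=\sqrt{v^\top Dv}$, and $\mathbb E_k,\mathbb P_k$ for conditioning on the history before $\xi_k$. Put
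$$G_T=\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|,\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \rho_*(\kappa)=\frac2{1+K}=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

## 2 Clipped and Normalized Preconditioned Methods

Given norms $N_k$, a threshold $\tau\ge0$ and momentum $\theta\in[0,1)$, consider
$$m_k=\theta m_{k-1}+(1-\theta)\bar g_k,\qquad x_{k+1}=x_k-\eta_kD_k\Psi_k(m_k),\qquad \Psi_k(z)=\frac{z}{\max\{\tau,N_k(z)\}}.\tag{1}$$
Here $\Psi_k(0)=0$, and $m_0$ is $0$ or $\bar g_1$. For $\tau>0$ this is clipping, with a factor $\tau$ absorbed into $\eta_k$. For $\tau=0$ it is normalization. The main examples are $N_k(z)=\|D_k^sz\|$:

| $s$ | Method |
|---|---|
| $0$ | Clipping, then preconditioning |
| $1$ | Preconditioning, then clipping; for $\tau=0$, Algorithm 1 of Fang et al. (2026) |
| $1/2$ | Clipping or normalization in the matched norm $\Vert\cdot\Vert_{D_k}$ |

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(x_1)-\inf f<\infty$.

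**Assumption 2.2.** Given the history, $\xi_k$ and $-\xi_k$ have the same law.

**Assumption 2.3.** The symmetric matrix $D_k$ is determined by the history before $\xi_k$, and $I\preceq D_k\preceq\kappa I$.

All our negative results use the problems
$$f(x)=\delta\sqrt{1+x^\top Hx},\qquad \xi_k\text{ i.i.d. and symmetric, with values in }\Pi,\tag{2}$$
where $\delta>0$ and $H\succeq0$ has a two-dimensional range $\Pi$. This $f$ is convex, Lipschitz and smooth, and it attains its minimum.

**Definition 2.4.** A method *diverges* on (2) if there is $c>0$ such that, almost surely, the following holds for some finite $R$. For every $x_1$ with $f(x_1)\ge R$ and every nonincreasing sequence $\eta_k\in(0,1]$,
$$f(x_k)\ge c\Big(f(x_1)+\sum_{t<k}\eta_t\Big)\quad\text{and}\quad\|\nabla f(x_k)\|\ge c\qquad\text{for all }k.$$

Thus, from a distant starting point and with probability close to one, no such learning-rate schedule approaches stationarity.

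## 3 Takeaway: Clipping Is a Second Preconditioner

When a sample is clipped, a small change of the gradient along the noise direction has no effect on the output. Euclidean clipping therefore projects the signal onto the orthogonal complement of the noise. A projected gradient never points uphill, and neither does a preconditioned one. Their composition can.

For example, take $D=\operatorname{diag}(1,4)$, gradient $\mu=(2,1)$, and large noise along $\pm(1,1)$. The projected signal is $(\frac12,-\frac12)$. Preconditioning turns it into $(\frac12,-2)$, whose inner product with $\mu$ is $-1$.

In the matched norm the projection is orthogonal for the inner product defined by $D$, and this reversal is impossible. In any other norm, a suitable Hessian turns the reversal into motion away from the minimizer.

## 4 The Matched Norm Ensures Convergence

In the convergence results for (1) we take $\theta=0$ and $\eta_k=\kappa^{s-1}\sqrt{2\Delta/(LT)}$, and we write $e_T=\kappa^{1-s}\sqrt{2\Delta L/T}$. Their proofs are in Appendix A.

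**Theorem 4.1.** Let Assumptions 2.1–2.3 hold, with $s=1/2$ and any $\tau\ge0$. Suppose that, for some $\sigma,\pi>0$,
$$\mathbb E_k\big[\operatorname{dist}(v,\mathbb R\xi_k)^2\,\mathbf 1_{\|\xi_k\|\le\sigma}\big]\ge\pi\|v\|^2\qquad\text{for all }v\text{ and }k.\tag{3}$$
Then
$$G_T\le\sqrt{(\tau+\sqrt\kappa\,\sigma)e_T/\pi}+\sqrt\kappa\,e_T/\pi=\mathcal O(T^{-1/4}).$$

Condition (3) holds for every i.i.d. noise not supported on a line through the origin. Indeed, its left side is a positive definite quadratic form once the open ball of radius $\sigma$ contains two linearly independent support points. No moment is needed.

## 5 What Goes Wrong in Other Norms?

The divergence statements of this section are proved in Appendices B and C.

### 5.1 Every other norm can diverge

**Theorem 5.1.** Let $d\ge2$, let $D_k=D\succ0$ be constant, and let $N_k=N$ be any norm that is not a multiple of $\|\cdot\|_D$. For every $\tau\ge0$ and $\theta\in[0,1)$, method (1) diverges on some problem (2) with Gaussian noise.

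The theorem applies to $s=0$ and $s=1$ whenever $D$ is not a multiple of the identity, however close its condition number is to one. It does not contradict Fang et al. (2026), because their $\theta$ tends to one with $T$. It shows that this tuning is needed even with Gaussian noise and a constant preconditioner.

### 5.2 How often may one clip?

Clipping can be made safe by raising the threshold. The next result says exactly how rare clipping must become.

**Theorem 5.2.** Let $s\in\{0,1\}$, $\theta=0$, $\tau>0$ and $\kappa>1$.

**(a)** Let Assumptions 2.1–2.3 hold, and let $\gamma\in(0,1]$. Suppose that $\mathbb P_k(N_k(\xi_k)>\sigma)\le(1-\gamma)\rho_*(\kappa)$ for all $k$, and that $\tau\ge4\sqrt K\sigma/\gamma$. Then
$$G_T\le\sqrt{2\tau e_T/\gamma}+2Ke_T/\gamma.$$

**(b)** For every $\rho\in(\rho_*(\kappa),1)$, method (1) with $D_k=\operatorname{diag}(1,\kappa)$ diverges on a problem (2) whose noise is bounded and vanishes with probability $1-\rho$. At every $x$, the clipping probability equals $\rho$.

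Part (a) requires no bound on $\nabla f$. The example in (b) satisfies its hypotheses with $\sigma=0$, except for the size of $\rho$. Hence the constant $\rho_*(\kappa)$ is exact.

**Corollary 5.3.** In the same setting, let $p\in(0,2]$ and assume $\mathbb E_kN_k(\xi_k)^p\le\sigma^p$.

- If $\tau\ge(12K)^{1/p}\sigma$, the bound in (a) holds with $\gamma=1$.
- If $\tau<((1+K)/2)^{1/p}\sigma$, the method diverges on some problem satisfying these assumptions.

## 6 Adam

### 6.1 Gradient-norm clipping

We take Adam in the form used by Fang et al. (2026), without bias correction, and feed it the clipped gradients $\hat g_k=\min\{1,\tau/\|\bar g_k\|\}\bar g_k$:
$$m_k=\beta_1m_{k-1}+(1-\beta_1)\hat g_k,\quad v_k=\beta_2v_{k-1}+(1-\beta_2)\hat g_k^2,\quad x_{k+1}=x_k-\eta_k\frac{m_k}{\sqrt{v_k+\epsilon}}.\tag{4}$$
Operations are coordinatewise, and $m_0=v_0=0$. Proofs for this section are in Appendix D.

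**Theorem 6.1.** Let $0\le\beta_1\le\beta_2<1$ and $\beta_2\ge1/2$. Put $b=1-\beta_2$, and let $0<\epsilon\le b\tau^2/(4d)$. For $\rho\in[0,1)$ define
$$\Lambda=\rho\Big(\frac d{\rho+b}\Big)^{1/4}.$$
There is an absolute constant $\Lambda_0>0$ for which the following hold.

**(a)** Let Assumption 2.1 hold, with i.i.d. symmetric noise. Suppose that $\mathbb P(\|\nabla f(x)+\xi\|>\tau)\le\rho$ for every $x$, and that $\Lambda\le\Lambda_0$. Then $\eta_k=(T\log T)^{-1/2}$ gives $G_T=\mathcal O((\log T/T)^{1/4})$, with a constant independent of $T$.

**(b)** If $\rho\le1/2$ and $\Lambda\ge216$, then (4) diverges on a problem (2) with bounded noise and clipping probability $\rho$ at every $x$.

**(c)** If $d\ge3$ and $\rho>\rho_*(\sqrt{d-1})$, the conclusion of (b) holds for all sufficiently small $\epsilon$.

Solving $\Lambda\asymp1$ gives the critical clipping frequency
$$\rho\asymp d^{-1/3}+\Big(\frac{1-\beta_2}{d}\Big)^{1/4}.$$
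Part (c) has a better constant but does not capture the dependence on $\beta_2$. For $d=10^9$, it shows that clipping $2.3\%$ of the steps can cause divergence.

In the example for (b), all stochastic gradients have norm below $3\tau$. Adam without clipping therefore converges on it, by (a) with threshold $3\tau$ and $\rho=0$. Clipped SGD also converges on it, by Theorem 4.1 with $D_k=I$.

### 6.2 Step normalization

*Normalized Adam* computes $u_k=m_k/\sqrt{v_k+\epsilon}$ from unclipped gradients and sets $x_{k+1}=x_k-\eta_ku_k/\|u_k\|$. This is the update of LAMB (You et al., 2020) for one layer, with no weight decay or bias correction and with a constant in place of the weight-norm factor.

**Theorem 6.2.** For every $\beta_1\in[0,1)$ and $\epsilon>0$, there is a two-dimensional problem (2) with Gaussian noise on which normalized Adam diverges for all $\beta_2$ sufficiently close to one.

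## 7 Discussion

### 7.1 When the instability is absent

For constant $D$ and Gaussian noise, equation (9) below shows that the linearized mean dynamics are $\dot x=-DM\Sigma^{-1}Hx$. Here $M\succ0$, $H$ is the Hessian at the minimizer, and $\Sigma$ is proportional to the noise covariance. If $H$ is proportional to $\Sigma$, as in a well-specified likelihood model, the matrix is a product of two positive definite matrices. The linearization is then stable in every norm. In this setting, instability requires a mismatch between noise and curvature.

### 7.2 Limitations and future work

Our results are worst-case statements, and the divergent examples have gradients that are small relative to the noise. Theorems 4.1 and 5.2(a) do not include momentum. The constant in the rate of Theorem 6.1(a) depends on $d$, $\epsilon$ and the other parameters, and we have not optimized the absolute constants. Layer-wise rules and approximately symmetric noise remain to be studied.

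## 8 Conclusion

Clipping and preconditioning can destabilize each other without heavy tails, skewness or statistical dependence. For a preconditioner chosen before the sample, measuring the gradient in the matched norm removes this instability. In the usual norms, worst-case stability requires clipping to be rare, and we have determined how rare.

## Appendix A. Proofs of the Convergence Results for (1)

**Lemma A.1.** Let $I\preceq D\preceq\kappa I$, $N=\|D^s\cdot\|$ and $\mu\ne0$. Put $M=\max\{\tau,N(\mu)\}$ and $y=\frac12[\Psi(\mu+\xi)+\Psi(\mu-\xi)]$.

**(a)** If $s=1/2$, then
$$\mu^\top Dy\ge\frac{\operatorname{dist}(\mu,\mathbb R\xi)^2}{\tau+\sqrt\kappa(\|\mu\|+\|\xi\|)}.$$

**(b)** If $s\in\{0,1\}$ and $\tau>0$, then
$$\mu^\top Dy\ge\psi\Big(\frac{N(\xi)}\tau\Big)\frac{\|\mu\|_D^2}M,\qquad\psi(r)=\max\Big\{-\frac{K-1}2,\ 1-r-2Kr^2\Big\}.$$

*Proof.* Let $\alpha=\max\{\tau,N(\mu+\xi)\}$ and $\beta=\max\{\tau,N(\mu-\xi)\}$. Part (a) is immediate if $\xi\in\{0,\mu,-\mu\}$, so we may assume $\alpha,\beta>0$. Then
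$$y=\frac{\alpha+\beta}{2\alpha\beta}(\mu+t\xi),\qquad t=\frac{\beta-\alpha}{\alpha+\beta},\qquad\frac{\alpha+\beta}{2\alpha\beta}\ge\frac1{M+N(\xi)}.\tag{5}$$

(a) Taking the maximum with $\tau$ can only decrease $|t|$. Therefore
$$|t|\le\frac{|N(\mu+\xi)^2-N(\mu-\xi)^2|}{(N(\mu+\xi)+N(\mu-\xi))^2}\le\frac{|\mu^\top D\xi|}{\|\xi\|_D^2}.$$
It follows that $\mu^\top D(\mu+t\xi)\ge\min_{u\in\mathbb R}\|\mu-u\xi\|_D^2\ge\operatorname{dist}(\mu,\mathbb R\xi)^2$. Now apply (5).

(b) Kantorovich's inequality states that $\|\mu\|\|D\mu\|\le K\|\mu\|_D^2$. With Cauchy–Schwarz it gives, for both values of $s$ and every $w$,
$$|\mu^\top Dw|\le K\|\mu\|_D^2\,N(w)/N(\mu).\tag{6}$$

Let $\langle\cdot,\cdot\rangle_N$ be the inner product of $N$, and put $y^\pm=\Psi(\mu\pm\xi)$. Define
$$q=\frac{\alpha y^++\beta y^-}{\alpha+\beta}=\lambda\frac\mu M,\qquad\lambda=\frac{2M}{\alpha+\beta}.$$
Convexity of $\max\{\tau,N(\cdot)\}$ gives $\lambda\le1$. Moreover,
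$$\langle y,q-y\rangle_N=\frac{(\alpha-\beta)\big(N(y^+)^2-N(y^-)^2\big)}{4(\alpha+\beta)}\ge0,$$
because $\alpha>\beta$ implies $N(y^+)=1\ge N(y^-)$, and symmetrically. Hence $\langle y,\mu/M\rangle_N\ge N(y)^2$, or equivalently
$$N\big(y-\mu/(2M)\big)\le N(\mu)/(2M).$$
By (6), $\mu^\top Dy\ge-\frac{K-1}2\|\mu\|_D^2/M$. This proves the claim when $r=N(\xi)/\tau\ge1/2$.

Suppose $r<1/2$. Then $\alpha=\beta$ unless $N(\mu)\ge\tau/2$. Since $|\alpha-\beta|\le2N(\xi)$ and $\alpha\beta\ge\tau M$,
$$N\Big(\frac{\beta-\alpha}{2\alpha\beta}\xi\Big)\le\frac{2r^2N(\mu)}M.$$
The coefficient of $\mu$ in (5) is at least $(1-r)/M$. Applying (6) gives the other term of $\psi$. ∎

**Lemma A.2.** Write $\mu_k=\nabla f(x_k)$, and suppose that
$$\mathbb E_k[\mu_k^\top D_k\Psi_k(\bar g_k)]\ge\frac{\|\mu_k\|^2}{a+a'\|\mu_k\|}$$
for positive constants $a,a'$. Then $G_T\le\sqrt{ae_T}+a'e_T$.

*Proof.* We have $\|D_k\Psi_k(\bar g_k)\|\le\kappa^{1-s}$. Smoothness and summation give
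$$\frac1T\sum_{k=1}^T\mathbb E\frac{\|\mu_k\|^2}{a+a'\|\mu_k\|}\le\frac\Delta{\eta T}+\frac{L\eta\kappa^{2-2s}}2=e_T.$$
The function $u\mapsto u^2/(a+a'u)$ is convex on $[0,\infty)$. Thus $G_T^2\le(a+a'G_T)e_T$, which implies the claim. ∎

**Proof of Theorem 4.1.** By symmetry, $\mathbb E_k\Psi_k(\bar g_k)=\mathbb E_ky$. Lemma A.1(a) and (3) verify the hypothesis of Lemma A.2 with $a=(\tau+\sqrt\kappa\sigma)/\pi$ and $a'=\sqrt\kappa/\pi$. ∎

**Proof of Theorem 5.2(a).** With $r=N_k(\xi_k)/\tau$,
$$\mathbb E_k\psi(r)\ge1-\frac\sigma\tau-\frac{2K\sigma^2}{\tau^2}-(1-\gamma)\rho_*\frac{K+1}2\ge\gamma-\frac\gamma4-\frac\gamma8\ge\frac\gamma2.$$
For both values of $s$, Kantorovich's inequality gives $\|\mu\|_D^2/M\ge\|\mu\|^2/(\tau+K\|\mu\|)$. Apply Lemma A.2 with $a=2\tau/\gamma$ and $a'=2K/\gamma$. ∎

**Proof of Corollary 5.3, first part.** For all $r\ge0$,
$$1-\psi(r)\le\min\{1,r\}+2K\min\{1,r^2\}\le\tfrac14+3Kr^p.$$
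Hence $\mathbb E_k\psi(r)\ge1/2$, and the preceding proof applies with $\gamma=1$. ∎

## Appendix B. An Escape Lemma

Each method in our negative results has the form
$$x_{k+1}=x_k-\eta_kU(z_k),\qquad z_k=Z(\bar g_k,\bar g_{k-1},\dots).$$
The state $z_k$ is $m_k$ or $(m_k,\sqrt{v_k})$. For $t\le0$ we set $\bar g_t=0$ or $\bar g_t=\bar g_1$, according to the initialization. The map $U$ is bounded on the range of $Z$, and for some $\lambda\in(0,1)$,
$$\|Z(g_0,g_1,\dots)-Z(g_0',g_1',\dots)\|\le2\sum_{t\ge0}\lambda^t\|g_t-g_t'\|.\tag{7}$$
For Adam this holds with $\lambda=\max\{\beta_1,\sqrt{\beta_2}\}$. Indeed, clipping is nonexpansive, and each $\sqrt{v_{k,i}}$ is a weighted Euclidean norm of past gradient coordinates.

On (2), only the projection of $x_k$ onto $\Pi$ matters. We therefore project $x_k$ and $U$ onto $\Pi$. The noise is integrable in all our examples, and we extend it to a two-sided i.i.d. sequence. For $\mu\in\Pi$ define the stationary state and the mean update
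$$z_k(\mu)=Z(\mu+\xi_k,\mu+\xi_{k-1},\dots),\qquad h(\mu)=\mathbb E\,U(z_0(\mu)).$$
In every example, $U$ is almost surely continuous at $z_0(\mu)$ for each $\mu$. The only possible discontinuity is at $m=0$ under normalization, where our noise is Gaussian. Consequently $h$ is continuous. Symmetry gives $h(0)=0$.

**Lemma B.1.**

**(i)** The method diverges on (2) if some $P\succ0$ on $\Pi$ satisfies
$$x^\top P\,h(\delta Hx)<0\qquad\text{for all }x\in\Pi\text{ with }\|x\|_H=1.\tag{8}$$

**(ii)** Let $h:\Pi\to\Pi$ be any map with $h(0)=0$ and Jacobian $A$ at $0$. If $\det A>0$ and $v^\top Av<0$ for some $v$, then there are $H,P\succ0$ on $\Pi$ such that (8) holds for all small $\delta>0$.

*Proof of (ii).* Take $H=vv^\top+\iota I$ with small $\iota>0$. The $2\times2$ matrix $AH$ has negative trace and positive determinant, so both eigenvalues have negative real part. Lyapunov's theorem gives $P\succ0$ with $PAH+(AH)^\top P\prec0$. Finally, $h(\delta Hx)=\delta AHx+o(\delta)$ uniformly on the ellipse.

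*Proof of (i).* Scale $P$ so that $P\preceq I$, and put $V(x)=\|x\|_P$. Then $V$ is convex and $\|\nabla V\|\le1$. As $\|x\|\to\infty$ in $\Pi$, both $\nabla f(x)-\delta Hx/\|x\|_H$ and $\nabla^2f(x)$ tend to zero. By (8) and compactness, there are $a,R_0>0$ with
$$-\nabla V(x)^\top h(\nabla f(x))\ge3a\qquad\text{whenever }V(x)\ge R_0.$$

*Step 1: averaging over blocks.* Let $\omega_k(\mu,r)$ be the supremum of $\|U(z)-U(z_k(\mu))\|$ over states $z$ with $\|z-z_k(\mu)\|<r$. For each $\mu$, dominated convergence gives $r_\mu>0$ with $\mathbb E\omega_0(\mu,r_\mu)\le a/2$.

The gradients of $f$ lie in a compact set. Cover it by finitely many balls with centers $\mu^j$ and radii at most $(1-\lambda)r_j/4$, where $r_j=r_{\mu^j}$. Choose the balls small enough that $\|h-h(\mu^j)\|\le a$ on the $j$-th one.

Split time into blocks $I_i=\{(i-1)n+1,\dots,in\}$, and define
$$W_i=\max_j\Big\{\Big\|\frac1n\sum_{k\in I_i}U(z_k(\mu^j))-h(\mu^j)\Big\|+\frac1n\sum_{k\in I_i}\omega_k(\mu^j,r_j)\Big\}.$$
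The ergodic theorem and bounded convergence allow us to fix $n$ with $\mathbb EW_1<a$. The sequence $(W_i)$ is stationary and ergodic, and depends only on the noise. Hence
$$S=\sup_{i\ge0}\sum_{l\le i}(W_l-a)<\infty\qquad\text{almost surely}.$$

*Step 2: following the stationary state.* Let $k_i$ be the first index of $I_i$, and choose a ball $j$ containing $\nabla f(x_{k_i})$. By (7), for $k\in I_i$,
$$\|z_k-z_k(\mu^j)\|\le\frac{r_j}2+2\sum_{t=0}^{k-1}\lambda^t\|\nabla f(x_{k-t})-\nabla f(x_{k_i})\|+\lambda^kY,$$
where $Y$ is almost surely finite and depends only on the noise.

Put $u=\sup\|U\|$. Then $\|x_{k-t}-x_{k_i}\|\le(n+t)u$. Since $\nabla f$ is bounded and $\nabla^2f$ vanishes at infinity, the sum tends uniformly to zero as $V(x_{k_i})\to\infty$.

There are therefore a constant $R_1\ge R_0$ and an almost surely finite $i_0$, depending only on the noise, with the following property. If $i\ge i_0$ and $V(x_{k_i})\ge R_1$, then $\|z_k-z_k(\mu^j)\|<r_j$ throughout $I_i$. In that case,
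$$\Big\|\frac1n\sum_{k\in I_i}U(z_k)-h(\nabla f(x_{k_i}))\Big\|\le W_i+a.$$
Convexity of $V$ and monotonicity of the learning rates now give
$$V(x_{k_{i+1}})-V(x_{k_i})\ge n\eta_{k_i}(2a-W_i)-nu(\eta_{k_i}-\eta_{k_{i+1}}).$$
For $i<i_0$, the same bound holds after subtracting $n(u+2a)$.

*Step 3: summation.* Summation by parts gives $\sum_{l\le i}\eta_{k_l}(W_l-a)\le S$. Put $S'=nS+nu+n(u+2a)i_0$. As long as $V\ge R_1$ at the starts of blocks $1,\dots,i$,
$$V(x_{k_{i+1}})\ge V(x_1)+an\sum_{l\le i}\eta_{k_l}-S'.$$
If $V(x_1)\ge2(S'+R_1+nu+an)$, induction gives this inequality for every $i$. Within a block, $V$ changes by at most $nu$. Thus
$$V(x_k)\ge\tfrac12V(x_1)+a\sum_{t<k}\eta_t\qquad\text{for all }k.$$
On $\{V\ge R_0\}$, the functions $f$ and $V$ are comparable and $\|\nabla f\|$ is bounded below. This proves divergence. ∎

## Appendix C. Proofs of the Divergence Results for (1)

We use an elementary identity. In any inner product, if $\langle\zeta,w\rangle=1$, then
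$$\max_{\|v\|=1}\langle v,\zeta\rangle\langle v,w\rangle=\tfrac12(1+\|\zeta\|\|w\|).\tag{$*$}$$
The maximum is attained on the bisector of $\zeta$ and $w$.

If $N(\zeta)>\tau$ and $N$ is differentiable at $\zeta$, then
$$\Psi'(\zeta)=\frac1{N(\zeta)}\big(I-\zeta w^\top D\big),\qquad w=\frac{D^{-1}\nabla N(\zeta)}{N(\zeta)}.$$
Euler's identity gives $\zeta^\top Dw=1$. By $(*)$ in the $D$-inner product,
$$\min_{\|v\|_D=1}v^\top D\Psi'(\zeta)v=\frac{1-\|\zeta\|_D\|w\|_D}{2N(\zeta)}.\tag{$**$}$$
This is negative unless $\nabla N(\zeta)$ is parallel to $D\zeta$.

**Proof of Theorem 5.1.** Choose a plane $\Pi$ on which $N/\|\cdot\|_D$ is not constant, and replace $D$ by its compression to $\Pi$. The ratio is Lipschitz on the unit circle, so it has a nonzero derivative at some unit vector $\zeta$. At this point $\nabla N(\zeta)$ is not parallel to $D\zeta$. By $(**)$, there is $v$ with $v^\top D\Psi'(\zeta)v<0$ when $\tau=0$.

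For Gaussian noise, $z_0(\mu)=\mu+X$ with $X\sim\mathcal N(0,\Sigma)$ and $\Sigma=\frac{1-\theta}{1+\theta}\operatorname{Cov}(\xi)$. We may prescribe any $\Sigma\succ0$ on $\Pi$. Differentiating the Gaussian density gives
$$A=h'(0)=DM\Sigma^{-1},\qquad M=\mathbb E\frac{XX^\top}{\max\{\tau,N(X)\}}\succ0.\tag{9}$$
In particular, $\det A>0$.

First let $\tau=0$. The derivative $\Psi'$ is homogeneous of degree $-1$ and bounded on the unit circle, so it is locally integrable in the plane. Integration by parts therefore gives $A=D\,\mathbb E\Psi'(X)$. Take
$$\Sigma=\zeta\zeta^\top+\iota^2\zeta_\perp\zeta_\perp^\top,$$
where $\zeta_\perp$ is a unit vector orthogonal to $\zeta$. In polar coordinates, $A$ is a positive multiple of
$$\int_0^{2\pi}\frac{D\Psi'(\zeta\cos\phi+\zeta_\perp\sin\phi)}{\sqrt{\iota^2\cos^2\phi+\sin^2\phi}}\,d\phi.\tag{10}$$
As $\iota\to0$, the total weight diverges, while the weight stays bounded away from $\phi\in\{0,\pi,2\pi\}$. The normalized weight thus concentrates at $\pm\zeta$.

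The map $\Psi'$ is even. It is also continuous at $\zeta$ relative to its domain, because the gradient of a convex function has this property. Hence a positive multiple of $A$ converges to $D\Psi'(\zeta)$, and $v^\top Av<0$ for small $\iota$.

For $\tau>0$, replace $X$ by $tX$. By (9), $t$ times the new Jacobian converges, as $t\to\infty$, to the Jacobian for $\tau=0$. Lemma B.1 applies in both cases. ∎

**Proof of Theorem 5.2(b).** Let $\zeta$ be a multiple of $D^{-s}(1,1)^\top$ with $N(\zeta)=r\tau$, where $r>1$. Let the noise be $0$ with probability $1-\rho$, and $\pm\zeta$ with probability $\rho/2$ each. Then
$$A=\frac D\tau\Big[(1-\rho)I+\frac\rho r(I-\zeta w^\top D)\Big].$$
The bracket has eigenvalues $1-\rho$ and $1-\rho+\rho/r$, so $\det A>0$. For both values of $s$,
$$\|\zeta\|_D\|w\|_D=\tfrac12\sqrt{(1+\kappa)(1+1/\kappa)}=K.$$
By $(**)$,
$$\tau\min_{\|v\|_D=1}v^\top Av=1-\rho-\frac{\rho(K-1)}{2r}.$$
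Since $\rho>2/(1+K)$, this is negative for $r$ close to one. Apply Lemma B.1, with $\delta$ small enough that precisely the samples with nonzero noise are clipped. ∎

**Proof of Corollary 5.3, second part.** The noise just constructed has $\mathbb EN(\xi)^p=\rho r^p\tau^p$. The hypothesis says that $\rho_*\tau^p<\sigma^p$. Choose $\rho$ close to $\rho_*$, and then $r$ close to one. ∎

## Appendix D. Proofs for Adam

### D.1 The mean update

By rescaling, take $\tau=1$. Fix a gradient $\mu$, and let $\hat g^{(0)},\hat g^{(1)},\dots$ be independent copies of $\hat g=(\mu+\xi)/\max\{1,\|\mu+\xi\|\}$. Define
$$a_t=(1-\beta_1)\beta_1^t,\qquad b_t=b\beta_2^t,\qquad W_{t,i}=\epsilon+\sum_{l\ne t}b_l(\hat g_i^{(l)})^2,$$
and
$$\varphi_i(y)=\sum_{t\ge0}a_t\,\mathbb E\frac y{\sqrt{b_ty^2+W_{t,i}}}.$$
Since $W_{t,i}$ is independent of $\hat g^{(t)}$, the mean update is $h_i(\mu)=\mathbb E\varphi_i(\hat g_i)$. The function $\varphi_i$ is odd and increasing, and it is concave on $[0,\infty)$. Its derivative is
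$$\varphi_i'(y)=\sum_{t\ge0}a_t\,\mathbb E\frac{W_{t,i}}{(b_ty^2+W_{t,i})^{3/2}}.\tag{11}$$

**Lemma D.1.** We have $|\varphi_i|\le2b^{-1/2}$ and $\mathbb E\varphi_i(\hat g_i)^2\le1$.

*Proof.* Since $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$,
$$|\varphi_i|\le\sum_ta_tb_t^{-1/2}\le b^{-1/2}\frac{1-\beta_1}{1-\sqrt{\beta_1}}\le2b^{-1/2}.$$

Next put $X_t=(\hat g_i^{(t)})^2$, $Y=\epsilon+\sum_tb_tX_t$ and $p_t=\mathbb E[X_t/Y]$. Let $Y'$ be $Y$ with $X_t$ and $X_{t+1}$ exchanged. Then $Y'-Y=(b_t-b_{t+1})(X_{t+1}-X_t)$, so
$$p_{t+1}-p_t=\tfrac12\mathbb E\big[(X_{t+1}-X_t)(1/Y-1/Y')\big]\ge0.$$
Because $\beta_1\le\beta_2$, the geometric law $(a_t)$ is stochastically smaller than $(b_t)$. Jensen's inequality now gives
$$\mathbb E\varphi_i(\hat g_i)^2\le\sum_ta_tp_t\le\sum_tb_tp_t\le1.\qquad∎$$

**Lemma D.2.** If $\mathbb P(\|\mu+\xi\|>1)\le\rho$ and $\Lambda\le\Lambda_0$, then $\|\mu\|\le1$ and $\mu^\top h(\mu)\ge\|\mu\|^2/1400$.

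*Proof.* We have $\rho d^{1/4}\le2\Lambda$, so we may assume $\rho\le1/8$. Let $\hat g^\pm$ be the clipped versions of $\mu\pm\xi$. Let $\mathcal B$ be the event that at least one of them is clipped. Then $\mathbb P(\mathcal B)\le2\rho\le1/4$. In particular, $\mu$ is the midpoint of two points of the unit ball, so $\|\mu\|\le1$. By symmetry,
$$\mu^\top h(\mu)=\mathbb E\sum_iJ_i,\qquad J_i=\tfrac12\mu_i\big[\varphi_i(\hat g_i^+)+\varphi_i(\hat g_i^-)\big].$$

*Step 1: unclipped pairs.* Let $q_i$ be a median of $|\xi_i|$. Put
$$\ell_i=q_i+|\mu_i|,\qquad\Gamma=\sum_i\mu_i^2\varphi_i'(\ell_i).$$
On $\mathcal B^c$,
$$J_i=\tfrac12\mu_i\int_{\xi_i-\mu_i}^{\xi_i+\mu_i}\varphi_i'(y)\,dy\ge\mu_i^2\varphi_i'(|\xi_i|+|\mu_i|).$$
Since $\mathbb P(\mathcal B^c,\,|\xi_i|\le q_i)\ge1/4$, these pairs contribute at least $\Gamma/4$.

*Step 2: the size of $\Gamma$.* We also have $\mathbb P(\mathcal B^c,\,|\xi_i|\ge q_i)\ge1/4$. On this event one of $|\hat g_i^\pm|$ is at least $\ell_i$. Hence $\mathbb P(|\hat g_i|\ge\ell_i)\ge1/8$, and Lemma D.1 gives $\varphi_i(\ell_i)\le3$.

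On the event $\mathcal E_t=\{|\hat g_i^{(t+1)}|\ge\ell_i\}$ we have $b_t\ell_i^2\le2W_{t,i}$, because $\beta_2\ge1/2$. Put $\nu_i^2=\epsilon+\mathbb E\hat g_i^2$, so that $\mathbb EW_{t,i}\le\nu_i^2$. By (11) and Hölder's inequality,
$$\varphi_i'(\ell_i)\ge3^{-3/2}\sum_ta_t\,\mathbb E\big[\mathbf 1_{\mathcal E_t}W_{t,i}^{-1/2}\big]\ge\frac{24^{-3/2}}{\nu_i}\ge\frac1{120\nu_i}.$$
Since $\sum_i\nu_i^2\le2$, Cauchy–Schwarz yields
$$\|\mu\|^2\le120\sqrt2\,\Gamma,\qquad\|\mu\|_1^2\le120\sqrt{2d}\,\Gamma.\tag{12}$$

*Step 3: clipped pairs.* With $\alpha^\pm=\max\{1,\|\mu\pm\xi\|\}$,
$$(\alpha^++\alpha^-)(\hat g^++\hat g^-)=4\mu-(\alpha^+-\alpha^-)(\hat g^+-\hat g^-).$$
Put $z_i=\max\{|\hat g_i^+|,|\hat g_i^-|\}$. Since $|\alpha^+-\alpha^-|\le2\|\mu\|$,
$$\mu_i(\hat g_i^++\hat g_i^-)\ge-2|\mu_i|\|\mu\|z_i.$$
By oddness and concavity, $\varphi_i(\hat g_i^+)+\varphi_i(\hat g_i^-)$ equals $\hat g_i^++\hat g_i^-$ times a factor in $[0,2\varphi_i(z_i)/z_i]$. Therefore
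$$J_i\ge-2\|\mu\||\mu_i|\varphi_i(z_i),$$
which is also true when $z_i=0$.

For $z\ge\ell_i$, the difference $\varphi_i(z)-\varphi_i(\ell_i)$ is at most both $\varphi_i'(\ell_i)z$ and $\varphi_i(z)$. Hence, for all $z\ge0$,
$$\varphi_i(z)\le3+\sqrt{\varphi_i'(\ell_i)\,z\,\varphi_i(z)}.$$
Cauchy–Schwarz gives
$$\sum_iJ_i\ge-2\|\mu\|\big(3\|\mu\|_1+\sqrt{\Gamma Q}\big),\qquad Q=\sum_iz_i\varphi_i(z_i).$$
As $\|\hat g^\pm\|\le1$, we have $Q\le\|\varphi(\hat g^+)\|+\|\varphi(\hat g^-)\|$, with $\varphi$ applied coordinatewise. The two bounds in Lemma D.1 imply
$$\mathbb E[\mathbf 1_{\mathcal B}Q]\le2\min\big\{\sqrt{2\rho d},\ 4\rho\sqrt{d/b}\big\}\le12\rho\sqrt{\frac d{\rho+b}}.$$
Thus $\mathbb E[\mathbf 1_{\mathcal B}\sqrt Q]\le5\Lambda$. By (12), the expected loss on $\mathcal B$ is at most
$$2\|\mu\|\big(6\rho\|\mu\|_1+5\Lambda\sqrt\Gamma\big)\le C\Lambda\Gamma$$
for an absolute constant $C$. Choose $\Lambda_0\le\min\{1/16,1/(8C)\}$. Then $\mu^\top h(\mu)\ge\Gamma/8$, and (12) finishes the proof. ∎

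### D.2 Proof of Theorem 6.1

**(a)** The update $u_k=m_k/\sqrt{v_k+\epsilon}$ is a bounded Lipschitz function of $(m_k,\sqrt{v_k})$. Inequality (7) holds for the clipped gradients with $\lambda=\sqrt{\beta_2}$.

For $k>n$, condition on the history before $\xi_{k-n}$, and put $\mu=\nabla f(x_{k-n})$. Replace $\bar g_{k-t}$ by $\mu+\xi_{k-t}$ for $t\le n$, and by independent copies of $\mu+\xi$ for $t>n$. This changes $u_k$ by $\mathcal O(n\eta+\lambda^n)$ and makes its conditional mean equal to $h(\mu)$.

Gradients are bounded, and $\|\nabla f(x_k)-\mu\|=\mathcal O(n\eta)$. Lemma D.2 therefore gives
$$\mathbb E[\nabla f(x_k)^\top u_k]\ge\frac{\mathbb E\|\nabla f(x_{k-n})\|^2}{1400}-\mathcal O(n\eta+\lambda^n).$$
Smoothness and summation yield
$$G_T^2\le\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|^2=\mathcal O\Big(\frac1{\eta T}+n\eta+\lambda^n+\frac nT\Big).$$
Take $n=\lceil\log T/\log(1/\lambda)\rceil$.

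**(b)** Put $d'=d-1$; the hypothesis forces $d'\ge1$. Let $\Pi$ have the orthonormal basis $e_1$ and $(0,1,\dots,1)/\sqrt{d'}$. In these coordinates, (4) is two-dimensional clipped Adam with two changes. The second coordinate has regularizer $d'\epsilon$, and its update is multiplied by $\sqrt{d'}$. Below, $\varphi_1,\varphi_2$ and $W_{t,i}$ refer to this two-dimensional method at $\mu=0$.

Put $\sigma=\frac12\sqrt{\rho+b}\le\frac12$. With a fair random sign, let
$$\xi=\begin{cases}\pm(\sqrt2,\sqrt2)&\text{with probability }\rho,\\ \pm(2^{-1/2},\sigma)&\text{with probability }1-\rho.\end{cases}$$
For small $\delta$, precisely the first type is clipped. The Jacobian $J(\xi)$ of clipping is $\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on the first type and $I$ on the second.

The functions $\varphi_i$ depend smoothly on $\mu$ near zero. This dependence contributes nothing to $h'(0)$, since they are odd and $\hat g$ is symmetric at $\mu=0$. Hence
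$$A=\operatorname{diag}(1,\sqrt{d'})\,\mathbb E\big[\operatorname{diag}(\varphi_i'(\hat g_i))J(\xi)\big].\tag{13}$$
With $p_1=\varphi_1'(2^{-1/2})$, $p_2=\varphi_2'(2^{-1/2})$ and $p_3=\varphi_2'(\sigma)$, this reads
$$A=\begin{pmatrix}1&0\\0&\sqrt{d'}\end{pmatrix}\begin{pmatrix}(1-3\rho/4)p_1&-\rho p_1/4\\-\rho p_2/4&(1-\rho)p_3+\rho p_2/4\end{pmatrix}.$$
Strict row diagonal dominance gives $\det A>0$.

We have $W_{t,1}\ge1/4$ and $W_{t,2}\ge\sigma^2/2$. By (11), $p_1\le2$ and $p_2,p_3\le2/\sigma$. Moreover,
$$b_t/2+\mathbb EW_{t,2}\le(b+\rho)/2+\sigma^2+d'\epsilon\le4\sigma^2.$$
Jensen's inequality in (11) gives $p_2\ge(\sigma^2/2)(4\sigma^2)^{-3/2}=1/(16\sigma)$. Thus
$$0<A_{11}\le2,\qquad0<A_{22}\le\frac{2\sqrt{d'}}\sigma,\qquad A_{12}+A_{21}\le-\frac{\sqrt{d'}\rho}{64\sigma}.$$
The quadratic form of $A$ is indefinite if $(A_{12}+A_{21})^2>4A_{11}A_{22}$. For this it suffices that $\sqrt{d'}\rho^2>2^{15}\sqrt{\rho+b}$, which follows from $\Lambda\ge216$ and $d'\ge d/2$. Apply Lemma B.1.

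**(c)** Use the same plane, and put $\zeta=(1,1)/\sqrt2$. Let $\xi=\pm(1+\iota)\zeta$ with probability $\rho$, and $\xi=\pm(1-\iota)\zeta$ otherwise. As $\iota,\epsilon\to0$, equations (11) and (13) give
$$A\longrightarrow\sqrt2\Big(\sum_ta_t(1-b_t)\Big)\operatorname{diag}(1,\sqrt{d'})\,(I-\rho\zeta\zeta^\top).$$
This is a positive multiple of the matrix in the proof of Theorem 5.2(b), with $s=0$, $r=1$ and $\kappa=\sqrt{d'}$. Its determinant is positive and its quadratic form is indefinite. Both properties persist for small $\iota$ and $\epsilon$, so Lemma B.1 applies. ∎

### D.3 Proof of Theorem 6.2

Let $\zeta=(1,2)/\sqrt5$, and take Gaussian noise with covariance $\Sigma_\iota=\zeta\zeta^\top+\iota^2\zeta_\perp\zeta_\perp^\top$. The stationary momentum is $\mu+X$, where $X$ is Gaussian with covariance proportional to $\Sigma_\iota$.

The stationary $v_i$ has mean $(\Sigma_\iota)_{ii}+\mu_i^2$ and variance $\mathcal O(1-\beta_2)$, uniformly for bounded $\mu$. The map $D\mapsto Dy/\|Dy\|$ is locally Lipschitz on positive diagonal matrices, uniformly in $y\ne0$. Hence, as $\beta_2\to1$, the mean update converges uniformly on bounded sets to
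$$h_\infty(\mu)=\mathbb E\frac{D_\iota(\mu)(\mu+X)}{\|D_\iota(\mu)(\mu+X)\|},\qquad D_\iota(\mu)=\operatorname{diag}\big((\Sigma_\iota)_{ii}+\mu_i^2+\epsilon\big)^{-1/2}.$$

Since $D_\iota(\mu)=D_\iota(0)+\mathcal O(\|\mu\|^2)$, the Jacobian $A=h_\infty'(0)$ equals that of (1) with the constant preconditioner $D_\iota(0)$, $s=1$ and $\tau=0$. By (9), $\det A>0$.

As $\iota\to0$, the matrix $D_\iota(0)$ tends to $D=\operatorname{diag}(\zeta_i^2+\epsilon)^{-1/2}$. The vector $\zeta$ is not an eigenvector of $D$, so $\nabla N(\zeta)\propto D^2\zeta$ is not parallel to $D\zeta$. The numerator in (10) is jointly continuous in the preconditioner and the angle. A positive multiple of $A$ therefore tends to $D\Psi'(\zeta)$, whose quadratic form takes a negative value by $(**)$.

Fix a small $\iota$. Lemma B.1(ii) gives $H$, $P$ and $\delta$ satisfying (8) for $h_\infty$. The inequality is strict on a compact set, so it also holds for $h$ whenever $\beta_2$ is close enough to one. Lemma B.1(i) completes the proof. ∎
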